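# Compiling Smooth Likelihoods into Factor Graphs with Asymptotically Exact Closed-Form Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite alphabet of factors with closed-form variational message passing can approximate any continuous function by a posterior mean. We determine when it can also return the right posterior. Using the five factors of Lukashchuk et al. (2026a) and a fixed affine map, we compile every regular model with log-concave factors, one factor at a time, into a graph of polynomial size. At sample size $n$, mean-field message passing on this graph stops after polynomially many sweeps, within total variation $O(n^{-1/2})$ of the exact posterior. The minimal free energy gives the log evidence to the same order. The result has a sharp converse. A smooth likelihood has a translation that is calibrated in every Gaussian context if and only if it is log-concave. Without the exponential link, it has one if and only if it is Gaussian. The negative log-likelihoods whose Gaussian free energy can be reproduced at every scale are exactly the cumulant functions of infinitely divisible laws.

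## 1 Introduction

A finite instruction set is useful because programs can be translated into it without changing their answers. Lukashchuk et al. (2026a) proposed such a set for Bayesian inference: five factors on whose compositions variational message passing (VMP) has closed-form updates. They showed that the posterior means of these graphs are universal approximators. They also conjectured that a non-conjugate factor, in their case an exponential link, is necessary.

The answer to a Bayesian problem, however, is a distribution. Rewriting a likelihood with auxiliary variables and factorizing over them typically shrinks the reported variance by a factor that persists with more data (Wang and Titterington, 2005; Han and Yang, 2019). A deep translation has many auxiliary variables, so one would expect it to fare badly. Our question is: *which likelihoods can be translated into a fixed alphabet so that closed-form VMP returns the correct posterior, whatever the translation is later connected to?*

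We fix the alphabet (Section 2), build a compiler (Section 3), analyze the runtime (Section 4), and prove the converse results (Section 5). Our contributions are as follows.

1. We compile smooth models factor by factor. The compiled graph asymptotically has the right marginal and yields the right evidence, and VMP finds the right posterior in polynomially many sweeps (Theorem 1).
2. We classify the likelihoods that admit calibrated translations. They are the log-concave ones with the exponential link, and only the Gaussian ones without it, at any depth (Theorem 2 and Corollary 1).
3. We classify the likelihoods that need no large-sample limit (Theorem 3).

## 2 The Alphabet

The five original letters are the equality node and the softdot, normal, gamma and exponential-link factors:

$$
\mathcal N(z\mid w^\top\phi,\tau^{-1}),\qquad \mathcal N(y\mid\mu,\tau^{-1}I),\qquad \mathcal G(\gamma\mid\alpha,\beta),\qquad \delta(\gamma-e^z).
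$$

We add the *gain* $\delta(y-Ax-b)$. The shape $\alpha$ and the coefficients $A,b$ are clamped to fixed values, and any other port may be clamped. Corollary 1 shows that the gain cannot be omitted under full mean-field.

The deterministic letters group the edges into clusters. We consider graphs in which each cluster is a tree generated by one edge, its *root*. A Gaussian root generates affine images of itself and exponentials of scalar affine images. A precision root generates only copies. The unclamped ports of a stochastic letter lie in different clusters.

A *state* $q$ is a product of beliefs on the roots: full-covariance Gaussians on Gaussian roots and Gamma laws on precision roots. The free energy is

$$
F[q]=\mathbb E_q[\text{energy}]-\mathbb H[q],
$$

where the energy is minus the logarithm of the product of the stochastic letters. This is the Bethe free energy with mean-field constraints at all stochastic letters and the deterministic nodes eliminated (Şenöz et al., 2021). At an exponential link we constrain the Gaussian side only. The additional Gamma projection of Lukashchuk et al. (2026a) is not needed, since $\mathbb E\gamma$ and $\mathbb E\log\gamma$ are already explicit.

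Inspection of the letters shows that, with the other beliefs fixed, the expected energy of a Gaussian root $x$ lies in the cone

$$
\mathcal C=\Big\{\psi(x)=\text{convex quadratic polynomial}+\sum_k a_ke^{s_k^\top x}\ :\ a_k\ge0\Big\}.
$$

A VMP *update* replaces that root's belief by the minimizer $\mathcal N(m,\Sigma)$ of $F$, which solves

$$
\mathbb E\nabla\psi=0,\qquad \Sigma^{-1}=\mathbb E\nabla^2\psi. \tag{1}
$$

Without exponentials this is the conjugate update. With them it is a fixed-point equation whose terms are all explicit, which is the meaning of "closed-form" in the source paper.

A *word* is a graph with one open Gaussian root $\theta\in\mathbb R^d$. Words are joined by equality nodes on $\theta$.

## 3 The Compiler

### 3.1 Source models

Fix $d$ and constants $L\ge1\ge\kappa>0$ and $R\ge3$. Implied constants depend only on these, "poly" means $n^{O(1)}$, and $n$ is large. We write $\Omega_s=[-s,s]^d$ and use the Frobenius norm for matrices.

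An *energy of size* $\ell\ge1$ is a $C^2$ function $U:\mathbb R^d\to[0,\infty)$ such that $\ell$ bounds $U(0)$, $|\nabla U(0)|$, $|\nabla^2U(0)|$ and the Lipschitz constant of $\nabla^2U$.

**Definition 1 (Regular model).** A posterior $\pi=e^{-V}/Z$ with $V=U_0+U_1+\dots+U_N$ and $N\ge1$ is *regular* if:

- **(R1)** Each $U_i$ is an energy of size $\ell_i$, with $\sum_i\ell_i\le Ln$. The prior is $U_0=\frac12(\theta-a)^\top\Lambda(\theta-a)$ with $\Lambda\succeq\kappa I$.
- **(R2)** For some $\hat\theta\in\Omega_{R-2}$ and all $\theta$, $V(\theta)-V(\hat\theta)\ge\kappa n\min(|\theta-\hat\theta|^2,1)$.
- **(R3)** $\nabla^2U_i(\hat\theta)\succeq0$ for every $i$.

A point $\theta_0$ is a *good start* if the set $\{V\le V(\theta_0)+\kappa n\}$ lies in $\Omega_{R-1}$ and $|\nabla V(\theta)|\ge\kappa n\min(|\theta-\hat\theta|,1)$ on it.

Log-concave factors satisfy (R3). So does a non-log-concave likelihood treated as one factor, provided (R2) holds and $\Lambda\preceq2\kappa nI$. If $V$ is convex, (R2) gives $V(\theta)-V(\hat\theta)\ge\kappa n|\theta-\hat\theta|$ beyond distance 1. In that case $\theta_0=0$ is a good start whenever $R\ge2L/\kappa+3$.

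**Theorem 1 (Universal inference).** *For each $n$ and each energy $U$ of size at most $Ln$ there is a word $\mathsf W[U]$, with poly letters and clamped constants of poly magnitude, such that the following holds for every regular model. Join the prior and $\mathsf W[U_1],\dots,\mathsf W[U_N]$, and subtract from $F$ an explicit constant for each word and for the prior.*

*(a) The exact marginal of $\theta$ in this graph is within total variation $O(n^{-1/2}\log^3n)$ of $\pi$.*

*(b) The minimum of $F$ is attained, and*
$$-O(n^{-2})\le\min F+\log Z\le O(n^{-1/2}).$$
*Every minimizer has $\mathrm{TV}(q(\theta),\pi)=O(n^{-1/2})$.*

*(c) There is a constant $b$ with the following property. Initialize VMP in the forward state at a good start (Section 4.2). In each sweep update every root once, with $\theta$ last, and stop when a sweep lowers $F$ by less than $n^{-b}$. Then VMP stops after $O(n^{b+1})$ sweeps, with $\mathrm{TV}(q(\theta),\pi)=O(n^{-1/2})$.*

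The word $\mathsf W[U]$ is built without knowledge of the prior, the other factors or the mode. The prior itself consists of $d$ softdots with clamped features.

### 3.2 From letters to a word

The word holds a latent centre $c$, computes a quadratic model of $U$ at $c$, and applies that model to $\theta$. The difficulty is to keep $c$ near $\theta$ without adding appreciable precision to $\theta$. The exponential link achieves this, because $\cosh$ can be almost flat on the posterior scale and very steep just beyond it.

**The local model.** Put $\varepsilon=n^{-3}$ and split $H=\nabla^2U=H_+-H_-$ into positive and negative parts. Both are $\ell$-Lipschitz, since projection onto a convex cone is a contraction. Mollify $H_+$ at radius $\varepsilon/\ell$ and add $2\varepsilon I$. This gives a smooth $\ell$-Lipschitz field $P$ with

$$
H_++\varepsilon I\preceq P\preceq H_++3\varepsilon I .
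$$

Define

$$
Q_c(\theta)=U(c)+\nabla U(c)^\top(\theta-c)+\tfrac12(\theta-c)^\top P(c)(\theta-c).
$$

With $\bar\theta=(\theta,1)$, write $Q_c(\theta)+n^6=\frac12\bar\theta^\top G(c)\bar\theta$ for a symmetric matrix $G(c)$. On $\Omega_{R+3}$ the coefficients of $Q_c$ are $O(n)$. Since $n^2/\varepsilon=o(n^6)$, a Schur complement gives $G\succeq\varepsilon I/2$. Hence $G^{1/2}$, its derivative and the Lipschitz constant of that derivative are poly.

**The circuit.** A *gate* computes $a_1xy+a_2x+a_3y+a_4$ from at most two earlier wires. Let $v$ list all wires, including the input $c$. Let $r(v)$ list the residuals, each a gate's wire minus its prescribed value. The map $v\mapsto(c,r)$ is a triangular bijection with unit Jacobian, and $\partial_c$ denotes differentiation at fixed $r$.

**Lemma 1 (Stable circuits).** *Let $f:\Omega_{R+3}\to\mathbb R^{O(1)}$ be such that $f$, $Df$ and the Lipschitz constant of $Df$ are poly. For every fixed $a$ there are a circuit of poly size and coefficients, and a poly number $\Gamma\ge1$, with the following property. If*

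$$
c\in\Omega_{R+2},\qquad |r|_\infty\le1/\Gamma, \tag{2}
$$

*then $|v|,|\partial_cv|\le\Gamma$, and the outputs and their $c$-derivatives are within $n^{-a}$ of $f(c)$ and $Df(c)$.*

The proof is in Appendix A. Apply the lemma to $G^{1/2}$ and call the output matrix $Y$. Take $a$ so large that, under (2),

$$
M_{c,r}(\theta):=\tfrac12|Y\bar\theta|^2-n^6=Q_c(\theta)+e_{c,r}(\theta), \tag{3}
$$

where the quadratics $e_{c,r}$ and $\partial_ce_{c,r}$ have coefficients of magnitude at most $n^{-4}$.

The vector $c$, each row of $Y$, and each remaining wire form one root each. Outputs feed no gates, and copy gates ensure that the two inputs of a gate lie in different roots. Using gains, a gate with wire $z$ is the softdot

$$
\mathcal N\big(z\mid (x,1)^\top(a_1y+a_2,\ a_3y+a_4),\ \tau^{-1}\big),\qquad \tau=2\Gamma^2n^9 .
$$

For each row $Y_k$ we add the softdot $\mathcal N(0\mid Y_k^\top\bar\theta,1)$.

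**The tether.** Put $\eta=\sqrt d\,\ell n^{-3/2}$. For each coordinate $j$ and each sign, use gains and exponential links to attach the factor

$$
\mathcal G\big(e^{\pm\sqrt n\theta_j}\mid 1,\ \eta e^{\mp\sqrt n c_j}\big).
$$

Up to a constant, these factors have total energy $T(\theta-c)$, where

$$
T(t)=2\eta\sum_j\big(\cosh(\sqrt n\,t_j)-1\big)\ \ge\ \tfrac{\ell}{3}|t|^3. \tag{4}
$$

The inequality uses $\cosh x-1\ge x^2/2+x^4/24\ge|x|^3/\sqrt{12}$ and $|t|^3\le\sqrt d\sum_j|t_j|^3$.

**The barrier.** Exponential links ending in $\mathcal G(\cdot\mid1,1)$ contribute $B(c)=\sum_{j,\pm}n^{9(\pm c_j-R-1)}$. On $\Omega_R$, both $B$ and $|\nabla B|$ are at most $\varepsilon$. Outside $\Omega_{R+2}$, $B>n^9$.

The energy so far is

$$
E(\theta,v)=\tfrac\tau2|r(v)|^2+\tfrac12|Y\bar\theta|^2+T(\theta-c)+B(c).
$$

Every term is nonnegative and convex in each root separately. If (2) fails, then $E>n^9$.

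**The ballast.** For each root $x$ in $v$, attach a new root $x'$ through $\mathcal N(x'\mid x,\rho^{-1}I)$, with $\rho=\text{poly}$ chosen in Lemma 3. This factor integrates to one, so it leaves the model unchanged. Under mean-field it forces the belief on $x$ to be almost a point mass. This completes $\mathsf W[U]$.

Under (2), with $t=\theta-c$, we have $|e_{c,r}(\theta)|\le\frac\varepsilon2(1+|t|^2)$. Taylor's theorem therefore gives, for all $\theta$,

$$
-\tfrac\ell6|t|^3-\varepsilon\ \le\ M_{c,r}(\theta)-U(\theta)\ \le\ \tfrac\ell6|t|^3+\tfrac12|H_-(c)||t|^2+2\varepsilon(1+|t|^2). \tag{5}
$$

## 4 The Runtime

This section proves Theorem 1. Let $\hat H=\nabla^2V(\hat\theta)$. Then $\hat H\succeq2\kappa nI$ and $|\hat H|=O(n)$. The following standard estimate is proved in Appendix B.

**Lemma 2 (Laplace).** *Under (R1) and (R2), $\mathrm{TV}(\pi,\mathcal N(\hat\theta,\hat H^{-1}))=O(n^{-1/2})$ and*
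$$-\log Z=V(\hat\theta)+\tfrac12\log\det(\hat H/2\pi)+O(n^{-1/2}).$$

### 4.1 Closing the box

*Proof of Theorem 1(a).* Integrating out the interior of a word gives a constant times

$$
g(\theta)=\mathbb E\exp\big(-M_{c,r}(\theta)-B(c)\big),\qquad c=\theta-t,
$$

where $r\sim\mathcal N(0,\tau^{-1}I)$ and, independently, $t$ has density proportional to $e^{-T}$. Since $M_{c,r}\ge-n^6$, the barrier and the Gaussian tail of $r$ show that the event where (2) fails contributes at most $e^{-n^8}$.

Put $h=3n^{-1/2}\log n$. We have $T\ge n$ when $|t|_\infty>h$, $T\ge n^{-1/2}|t|^2$ everywhere, and $T=O(1)$ when $|t|\le n^{-1/2}$. Thus

$$
\int_{|t|_\infty>h}e^{-T/2}\ \Big/\int e^{-T}\ \le\ \text{poly}\cdot e^{-n/4}.
$$

With (4) and (5), this yields

$$
g\le e^{-U+O(\ell h^3)}+e^{-n^8}\ \text{ on }\mathbb R^d,\qquad
g\ge e^{-U-O(\ell h^3+|H_-|h^2)}\ \text{ on }\Omega_{R-1}.
$$

Multiply over the words. Since $U_i\ge0$, everywhere

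$$
e^{-U_0}\prod_ig_i\le e^{O(nh^3)}\big(e^{-V}+2Ne^{-n^8}e^{-U_0}\big).
$$

By (R3), $|H_{i,-}(\theta)|\le\ell_i|\theta-\hat\theta|$. So the left side is at least $e^{-V-O(nh^3)}$ on $\{|\theta-\hat\theta|_\infty\le h\}$. By Lemma 2 this set has $\pi$-measure $1-O(n^{-1/2})$, and $Z\ge e^{-O(n)}$. The two unnormalized densities are therefore within $O(nh^3)Z$ in $L^1$. ∎

### 4.2 Computing the free energy

Write $q(\theta)=\mathcal N(m,\Sigma)$. In word $i$, let the wires have belief $\mathcal N(\mu_i,S_i)$ and the ballast roots have belief $\mathcal N(\mu_i',S_i')$, with block-diagonal covariances. From now on $(c_i,r_i)$ are the coordinates of the *mean* $\mu_i$. Put $D(X)=\frac12(\operatorname{tr}(X-I)-\log\det X)\ge0$. We fix the additive constants by writing

$$
\begin{aligned}
F&=\mathbb E_qU_0-\mathbb H[q(\theta)]+\sum_{i\ge1}(F_i-n^6),\\
F_i&=\mathbb E_qE_i+\tfrac\rho2|\mu_i-\mu_i'|^2+D(\rho S_i)+D(\rho S_i').
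\end{aligned}
$$

Call a state *low* if $F\le n^2$. For $m\in\Omega_R$ and $|\Sigma|=O(1/n)$, the *forward state* at $(m,\Sigma)$ has $c_i=m$, $r_i=0$, $\mu_i'=\mu_i$ and $S_i=S_i'=I/\rho$. Theorem 1(c) uses the forward state at $(\theta_0,I/n)$.

**Lemma 3 (Low states).** *For a suitable $\rho=\text{poly}$, every low or forward state has the following properties.*

*(i) Each $(c_i,r_i)$ satisfies (2), $\sqrt n|m-c_i|=O(\log n)$, and $n|\Sigma|=O(\log n)$.*

*(ii) The correction $\Delta_i=\mathbb E_qE_i-\mathbb E_{q(\theta)}E_i(\theta,\mu_i)$ and its gradient in $(\mu_i,m,\Sigma)$ have magnitude at most $\varepsilon/\Gamma$.*

*Proof.* Part (i) is immediate for forward states. For low states, $\mathbb E_qU_0-\mathbb H[q(\theta)]\ge-\log\int e^{-U_0}\ge-O(1)$ and $N\le Ln$, so $\sum_iF_i\le n^8$. Jensen's inequality, applied root by root, gives $\mathbb E_{q(\theta)}E_i(\theta,\mu_i)\le n^8$. This forces (2). It also bounds

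$$
\mathbb E\,T_i(\theta-c_i)=2\eta_i\sum_j\Big(e^{n\Sigma_{jj}/2}\cosh\big(\sqrt n(m-c_i)_j\big)-1\Big)
$$

by $n^8$, which proves (i).

In both kinds of state $D(\rho S_i)\le n^8$, so the entries of $S_i$ are $O(n^8/\rho)$. The correction $\Delta_i$ is a sum of poly many terms. Each has a factor that is an entry of $S_i$, or equals $e^{s\sigma}-1$ with $\sigma$ a diagonal entry and $0\le s\le n$. By (i) and Lemma 1, the remaining factors and their gradients have poly bounds independent of $\rho\ge1$. A large enough poly $\rho$ gives (ii). ∎

In a low state, Jensen's inequality, (4) and (5) give

$$
F\ge\mathbb E_qV-\mathbb H[q(\theta)]-N\varepsilon=-\log Z+\mathrm{KL}(q(\theta)\,\|\,\pi)-N\varepsilon. \tag{6}
$$

Since $-\log Z=O(n)$, the bound $F\ge-\log Z-O(n^{-2})$ holds in all states. By Lemma 3(i) and Taylor's theorem, low states also have $\mathbb H[q(\theta)]\le0$ and $\mathbb E_qV\ge V(m)-O(\log n)$. Hence

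$$
V(m)\le F+O(\log n). \tag{7}
$$

In a forward state, $\mathbb E\,T_i$ and $\ell_i\mathbb E|\theta-m|^3$ are $O(\ell_in^{-3/2})$. So (5) and Lemma 3(ii) give

$$
F\le\mathbb E_qV-\mathbb H[q(\theta)]+O(n^{-1/2})+O(n^{-1})\sum_i|H_{i,-}(m)|.
$$

At $(\hat\theta,\hat H^{-1})$ the last sum vanishes by (R3), and $\mathbb E_qV=V(\hat\theta)+d/2+O(n^{-1/2})$. At $(\theta_0,I/n)$ the sum is $O(n)$. With Lemma 2 we obtain

$$
\inf F\le-\log Z+O(n^{-1/2}),\qquad F_{\text{initial}}\le V(\theta_0)+O(\log n). \tag{8}
$$

### 4.3 Computing marginals

**Lemma 4 (Nearly stationary states).** *Consider a low state with $m\in\Omega_{R-1}$. Suppose $q(\theta)$ is optimal given the other beliefs, and the gradient of $F$ in all other means has norm at most $\varepsilon/\Gamma$. Then $|\nabla V(m)|=O(\log^2n)$. If also $|m-\hat\theta|\le\kappa/L$, then $\mathrm{TV}(q(\theta),\pi)=O(n^{-1/2})$.*

*Proof.* Put $t_i=m-c_i$, $x_i=\sqrt n\,t_i$ and $w_i=\mathbb E\nabla T_i(\theta-c_i)$. Then

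$$
w_{ij}=\frac{2\sqrt d\,\ell_i}{n}e^{n\Sigma_{jj}/2}\sinh x_{ij},\qquad
\mathbb E\nabla^2T_i=\frac{2\sqrt d\,\ell_i}{\sqrt n}\operatorname{diag}\big(e^{n\Sigma_{jj}/2}\cosh x_{ij}\big).
$$

Differentiate $F$ by moving $c_i$ at fixed $r_i$ and giving $\mu_i'$ the same displacement as $\mu_i$. This direction has norm $O(\Gamma)$, so the derivative is $O(\varepsilon)$. The ballast terms and $\tau|r_i|^2/2$ do not change. The terms $e$, $\Delta_i$ and $B$ contribute $O(\varepsilon)$, the last because $c_i\in\Omega_R$. Finally,

$$
\partial_cQ_c(\theta)=(H-P)(c)(\theta-c)+O(\ell|\theta-c|^2).
$$

It follows that

$$
w_i=(H_i-P_i)(c_i)\,t_i+O\big(\ell_i(|t_i|^2+|\Sigma|)+\varepsilon\big). \tag{9}
$$

Stationarity in $m$ and $\Sigma$ gives

$$
0=\nabla U_0(m)+\sum_{i\ge1}\big[\nabla U_i(c_i)+P_i(c_i)t_i+w_i\big]+O(N\varepsilon), \tag{10}
$$

$$
\Sigma^{-1}=\Lambda+\sum_{i\ge1}\big[P_i(c_i)+\mathbb E\nabla^2T_i\big]+O(N\varepsilon). \tag{11}
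$$

Substitute (9) into (10). The matrices $P_i$ cancel, and Taylor's theorem leaves

$$
|\nabla V(m)|=O\big(1+n|\Sigma|+\max_i|x_i|^2\big). \tag{12}
$$

By Lemma 3(i) this is $O(\log^2n)$.

Now let $|m-\hat\theta|\le\kappa/L$. Then $\nabla^2V\succeq\kappa nI$ between $m$ and $\hat\theta$, so $|m-\hat\theta|\le|\nabla V(m)|/(\kappa n)\le n^{-1/2}$. By (R3), both $P_i(c_i)$ and $H_i(c_i)$ are within $O(\ell_i(1+|x_i|)/\sqrt n)$ of $H_i(\hat\theta)$.

Since $\nabla^2T_i\succeq0$, equation (11) gives $\Sigma^{-1}\succeq\hat H-O(\sqrt n\log n)I$. Hence $n|\Sigma|=O(1)$. Equation (9) now yields $|\sinh x_{ij}|=O(1+|x_i|^2)$ for all $j$, which forces $|x_i|=O(1)$. Returning to (11) and (12),

$$
\Sigma^{-1}=\hat H+O(\sqrt n),\qquad m=\hat\theta+O(1/n).
$$

So $\mathrm{KL}(q(\theta)\,\|\,\mathcal N(\hat\theta,\hat H^{-1}))=O(1/n)$. Pinsker's inequality and Lemma 2 finish the proof. ∎

*Proof of Theorem 1(b).* Low states form a compact set, because their parameters are bounded and the entropy terms keep the covariances away from singularity. So a minimizer exists, and (6) and (8) give its value. By (7), (R2) and Lemma 2, it has $|m-\hat\theta|^2=O(\log n/n)$. Apply Lemma 4. ∎

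### 4.4 Counting sweeps

*Proof of Theorem 1(c).* Parametrize each belief by its mean $\mu$ and the symmetric square root $A$ of its covariance. As a function of one belief,

$$
F=\mathbb E\,\psi(\mu+A\xi)-\log\det A+\text{const},\qquad \xi\sim\mathcal N(0,I).
$$

Here $\psi$ is $\kappa$-strongly convex, through the prior for $\theta$ and through the ballast for every other root. So $F$ is $\kappa$-strongly convex in $(\mu,A)$. An update that moves these parameters a distance $s$ lowers $F$ by at least $\kappa s^2/2$. The initial state is low by (8), and convexity makes every state on the segment of each update low. A sweep that lowers $F$ by $\delta$ therefore traces a path of low states of length at most $\text{poly}\cdot\sqrt\delta$.

The expected energy is a polynomial of bounded degree in the parameters, plus positive terms that are exponentials of quadratic polynomials. The number of terms and all coefficients are poly. On low states, the parameters and each exponential term are also poly. Hence the Hessian of the expected energy is poly there.

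The gradient of $F$ in a mean involves only the expected energy, and it vanishes just after that root is updated. At the end of the sweep it is therefore at most $\text{poly}\cdot\sqrt\delta$. Choose $b$ so that $\delta<n^{-b}$ makes the gradient in all means at most $\varepsilon/\Gamma$.

By (6) and (8), $F$ can fall by only $O(n)$, so VMP stops within $O(n^{b+1})$ sweeps. At that point (7) and (8) give $V(m)\le V(\theta_0)+\kappa n$. The start is good, so $m\in\Omega_{R-1}$. The first part of Lemma 4 then gives $|m-\hat\theta|=O(\log^2n/n)$, and the second part applies. ∎

## 5 Expressiveness

### 5.1 What the exponential link is for

The link is not needed to approximate functions. Clamp $c$ and keep only the circuit and its ballast. Then $F\ge\tau|r|^2/2$ by Jensen's inequality, while forward evaluation has $F\le1$ for large $\rho$. The means of a minimizer thus satisfy (2), and Lemma 1 makes them universal approximators. We now show that the link is needed for inference.

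Fix an energy $u$ and a bounded open cube $\Omega$. For $x\in\Omega$, the *context at $x$* is the Gaussian prior proportional to $e^{-nC_x}$, where

$$
C_x(\theta)=\tfrac\lambda2|\theta-x|^2-\nabla u(x)^\top(\theta-x).
$$

Fix $\lambda\ge1$ so large that $u(\theta)+C_x(\theta)\ge u(x)+|\theta-x|^2$ for all $\theta$ and all $x\in\Omega$. This is possible because $u$ is $C^2$ and nonnegative. By Lemma 2, the posterior $\pi_{n,x}\propto e^{-n(u+C_x)}$ is asymptotically Gaussian, with mean $x$ and precision $n(\lambda I+\nabla^2u(x))$.

**Definition 2 (Implementation).** Let $\mathsf W_n$ be any sequence of words. An *answer* in context $x$ is a sequence of states in which the belief containing $\theta$ is optimal given the rest, and $F$ is within $o(n)$ of its finite infimum. The words *implement $u$ on $\Omega$* if every context $x\in\Omega$ has an answer with $\mathrm{TV}(q(\theta),\pi_{n,x})\to0$.

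Nothing is assumed about the size of the words or their exact marginals.

Call a word *conjugate at $\theta$* if $\theta$ is part of a block with a joint Gaussian belief, independent of the other variables, and the energy is quadratic in that block. This includes every word without exponential links. For $d\ge2$ it includes every word over the original five letters, since a scalar link can reach $\theta$'s cluster only through a gain. The next proof uses only this property, so it also covers structured mean-field and other auxiliary laws.

**Theorem 2 (Conjugate words are overconfident).** *Let the $\mathsf W_n$ be conjugate at $\theta$. Suppose every context $x\in\Omega$ has an answer with $m\to x$ and $\Sigma\to0$, and write $(n\Sigma)^{-1}=\lambda I+K_n(x)$. Then for all $x,y\in\Omega$, with $\delta=y-x$,*

$$
\liminf_n\ \tfrac12\delta^\top K_n(x)\delta\ \ge\ u(y)-u(x)-\nabla u(x)^\top\delta. \tag{13}
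$$

*Proof.* For a given state, $J=F/n-\mathbb E\,C_x$ does not depend on the context $x$. Let $J_n(x)$ be its value at the answer for $x$. Near-optimality in context $y$ shows that any sequence of states with $m\to z$ and $\Sigma\to0$ satisfies

$$
J\ge J_n(y)+\nabla u(y)^\top(z-y)-\tfrac\lambda2|z-y|^2-o(1). \tag{14}
$$

Apply this to the answers at consecutive points of a partition of the segment from $x$ to $y$, and sum. Letting first $n\to\infty$ and then the mesh tend to zero gives

$$
\liminf_n\big(J_n(y)-J_n(x)\big)\ge u(y)-u(x). \tag{15}
$$

Now take the answer for $x$, and let $\xi$ be the block containing $\theta$. Shift its mean by $\operatorname{Cov}(\xi,\theta)\Sigma^{-1}\delta$, which moves $m$ by $\delta$. The block is optimal and its expected energy is quadratic, with Hessian $\operatorname{Cov}(\xi)^{-1}$ by (1). So $F$ rises by exactly $\frac12\delta^\top\Sigma^{-1}\delta$. Subtracting the change in $\mathbb E\,C_x$, the shifted state has

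$$
J=J_n(x)+\nabla u(x)^\top\delta+\tfrac12\delta^\top K_n(x)\delta+o(1).
$$

By (14) with $z=y$, this is at least $J_n(y)-o(1)$. Combine with (15). ∎

**Corollary 1 (Classification).** *An energy $u$ can be implemented on $\Omega$ over the six letters if and only if it is convex on $\Omega$. If the exponential link is removed, or if $d\ge2$ and the gain is removed, it can be implemented if and only if it is a convex quadratic on $\Omega$.*

*Proof.* An implementation has $m\to x$ and $K_n(x)\to\nabla^2u(x)$. Every function in $\mathcal C$ is convex, so (1) gives $K_n(x)\succeq0$, and $u$ is convex on $\Omega$. Conversely, if $u$ is convex on $\Omega$, the models $\pi_{n,x}$ are regular with constants uniform in $x$. Theorem 1(b) then shows that $\mathsf W[nu]$ implements $u$.

For words conjugate at $\theta$, (13) becomes

$$
u(x+\delta)\le u(x)+\nabla u(x)^\top\delta+\tfrac12\delta^\top\nabla^2u(x)\delta .
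$$

This inequality survives mollification on smaller cubes. For a smooth function, using both $\delta$ and $-\delta$ forces the third derivative to vanish. Hence $u$ is quadratic on $\Omega$. Conversely, if $u$ equals a convex quadratic $p$ there, $d$ softdots with energy $np+|\theta|^2/2$, up to a constant, implement it. ∎

### 5.2 Exactness at every scale

For a word, let $\Phi(q)$ be its share of the free energy, excluding the entropy of $\theta$, minimized over its interior at fixed $q=q(\theta)$. Any additive constant may be included. If $\Phi(q)=\mathbb E_qU$ for all $q$, the word reproduces Gaussian variational inference for $U$ at every sample size.

**Theorem 3 (Exact words).** *Let $U:\mathbb R^d\to\mathbb R$ be continuous with at most exponential growth. There are words with $\Phi_k(q)\to\mathbb E_qU$ for every nondegenerate Gaussian $q$ if and only if $U(\theta)=U(0)+\log\mathbb E\,e^{\theta^\top X}$ for an infinitely divisible $X$.*

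*Proof.* Let $\mathcal K$ be the class of finite functions of the stated form. It contains $\mathcal C$, whose members correspond to a Gaussian vector plus independent Poisson multiples of fixed vectors. It is closed under finite pointwise limits. This follows from the continuity theorem for moment generating functions, because weak limits of infinitely divisible laws are infinitely divisible (Sato, 1999, Lemma 7.8).

*Necessity.* Each $\Phi_k(q)$ is an infimum of $\mathbb E_q\psi$ over a subset of $\mathcal C$. Choose $\psi_k$ within $1/k$ of this infimum at $q=\mathcal N(0,I)$. Fix $0<s<1$, and let $g_k\in\mathcal C$ and $g$ be the convolutions of $\psi_k$ and $U$ with $\mathcal N(0,sI)$. With $\gamma=\mathcal N(0,(1-s)I)$,

$$
\liminf_k g_k\ge g\ \text{ pointwise},\qquad \int g_k\,d\gamma\to\int g\,d\gamma .
$$

By Jensen's inequality $g_k(0)\le\int g_k\,d\gamma$, so $g_k(0)$ is bounded. The functions $g_k(m)-g_k(0)-\nabla g_k(0)^\top m$ are convex and nonnegative with bounded $\gamma$-integrals. They are therefore locally uniformly bounded, since a convex function is at most its average over a centred ball. The lower bounds on $g_k$ at the signed unit vectors then bound $\nabla g_k(0)$.

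So a subsequence of the convex functions $g_k$ converges locally uniformly to some $g_\infty\ge g$. Also $g_k(m)\ge-C(1+|m|)$, and Fatou's lemma gives $\int g_\infty\,d\gamma\le\int g\,d\gamma$. Hence $g=g_\infty\in\mathcal K$. Letting $s\to0$ gives $U\in\mathcal K$.

*Sufficiency.* The Lévy–Khintchine formula for laws with all exponential moments (Sato, 1999, Theorems 8.1 and 25.17) gives

$$
U(\theta)=\text{convex quadratic}+\int\big(e^{s^\top\theta}-1-s^\top\theta\big)\,\nu(ds),
$$

with $\nu$ a Lévy measure. Restrict $\nu$ to $1/k\le|s|\le k$. Replace it by a finitely supported measure so finely that the $q$-expectation changes by at most $1/k$ whenever $|m|,|\Sigma|\le k$. Add $|\theta|^2/k$. Up to a constant, the result is the energy of $d$ softdots and finitely many exponential links ending in $\mathcal G(\cdot\mid1,1)$, with no interior roots. The integrand is nonnegative, so monotone convergence gives $\Phi_k(q)\to\mathbb E_qU$. ∎

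## 6 Application

Consider well-specified logistic regression with a fixed Gaussian prior and $n$ i.i.d. bounded covariate vectors with nonsingular second moment. Each observation is a convex energy of size $O(1)$. With probability tending to one, the mode is bounded and the Hessian is at least a multiple of $nI$ near it, so the model is regular. Theorem 1 applies with one word per observation and $\theta_0=0$.

No depth achieves this calibration in all contexts with words conjugate at $\theta$. For $u(\theta)=\log(1+e^\theta)$ on a symmetric interval, taking $y=-x$ in (13) gives

$$
\liminf_n\frac{K_n(x)}{u''(x)}\ge\frac{\sinh x}{x}.
$$

At log-odds 5, a conjugate word with consistent means overstates the information in the data by a factor of at least 14.8.

The large-sample limit cannot be dropped either. This $u$ is, up to a constant, the cumulant function of a Bernoulli law, which is not infinitely divisible. The Poisson energy $e^\theta-y\theta$ does satisfy Theorem 3.

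## 7 Related Work

The alphabet and the programming-language view are due to Lukashchuk et al. (2026a). Their universality result concerns posterior means, whereas Theorem 1 concerns the posterior law, the evidence and the algorithm.

Conjugate augmentations are known for particular likelihood classes (Durante and Rigon, 2019; Galy-Fajou et al., 2020). Wang and Titterington (2005) and Han and Yang (2019) compute the variance deficit for a given latent-variable model. Theorem 2 ranges over all conjugate graphs, including those that are not augmentations of the likelihood. Its bound is the sharp quadratic majorant of de Leeuw and Lange (2009), which for the logistic likelihood is that of Jaakkola and Jordan (2000). The piecewise bounds of Marlin et al. (2011) and Anceschi et al. (2024) are tighter, and use factors designed for that likelihood.

Another route changes the inference rule. Examples are non-conjugate VMP (Knowles and Minka, 2011), linear response (Giordano et al., 2018), natural-gradient message passing (Lukashchuk et al., 2026b) and direct message approximation (Herbrich et al., 2026). Large-sample accuracy is known for expectation propagation (Dehaene and Barthelmé, 2018) and for Gaussian variational inference on the original model (Katsevich and Rigollet, 2023). Both require integrals of each new factor. Theorem 1 uses a fixed set of closed-form rules.

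The construction borrows two ideas. Majorizing a function by its Taylor model plus a cubic penalty comes from Nesterov and Polyak (2006). Unrolling a computation into quadratically penalized auxiliary variables follows Carreira-Perpiñán and Wang (2014). The summation leading to (15) is the usual cyclic-monotonicity argument of convex analysis.

## 8 Conclusion

Six letters and mean-field VMP suffice for asymptotically exact inference in regular models. The exponential link is what makes this possible: it enlarges the class of calibrated likelihoods from the Gaussian ones to all smooth log-concave ones.

The compiler is a proof of possibility. Its polynomial exponents are large and depend on the fixed dimension $d$, and its guarantee concerns $\theta$, not the auxiliary variables. The converse concerns states within $o(n)$ of the optimal free energy and does not cover worse local optima. Finding small words for common likelihoods, and allowing $d$ to grow, remain open.

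## Appendix A: Stable Circuits

*Proof of Lemma 1.* Mollify $f$ at a small inverse-poly radius. The result $\tilde f$ is within $n^{-a}/3$ of $f$ in $C^1(\Omega_{R+2})$, and its derivatives up to order $d+3$ are poly.

Expand $\tilde f$ in products of Chebyshev polynomials $p_j$ of the coordinates of $c/(R+2)$. Up to a factor of at most $2^d$, the coefficient at multi-index $k$ is a Fourier coefficient of $\tilde f((R+2)\cos\varphi)$. Integration by parts bounds it by $\text{poly}\cdot(1+|k|_\infty)^{-d-3}$. On $[-1,1]$ we have $|p_j|\le1$ and $|p_j'|\le j^2$. Truncating at $|k|_\infty\le k_0$ therefore costs $\text{poly}/k_0$ in $C^1$, which is below $n^{-a}/3$ for a poly $k_0$.

Compute the polynomials by $p_{2j}=2p_j^2-1$ and $p_{2j+1}=2p_jp_{j+1}-p_1$, inserting copies where needed, and form their products. Multiply each product by its coefficient divided by a common poly bound on the coefficients. Average the results in a balanced binary tree, padded with zeros, and restore the scale in one last gate per output.

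Before these last gates, the depth is $O(\log n)$, and all coefficients and exact wire values are $O(1)$. By induction, there is a constant $C$ such that a wire at depth $h$ has $c$-derivative at most $C^h$. The same induction shows that the wire and its derivative differ from their values at $r=0$ by at most $C^{2h}|r|_\infty$, as long as this quantity is at most 1. These amplification factors are poly, and the last gates add another poly factor. A large enough poly $\Gamma$ gives all the claims. ∎

## Appendix B: The Laplace Estimate

*Proof of Lemma 2.* Put $t=\theta-\hat\theta$, $A(t)=V(\theta)-V(\hat\theta)$ and $A_0(t)=\frac12t^\top\hat Ht$. For $|t|\le1$, both $A$ and $A_0$ are at least $\kappa n|t|^2$, and $|A-A_0|\le Ln|t|^3/6$. Hence

$$
\int_{|t|\le1}|e^{-A}-e^{-A_0}|\le\int Ln|t|^3e^{-\kappa n|t|^2}\,dt=O(n^{-(d+1)/2}).
$$

For $|t|>1$, write $A=(1-1/n)A+A/n$. Since $V\ge U_0$ and $V(\hat\theta)\le Ln$, this gives $A\ge\kappa(n-1)+U_0/n-L$. So $e^{-A}$ has exponentially small integral over this region, as does $e^{-A_0}$. Finally, $\int e^{-A_0}=\det(\hat H/2\pi)^{-1/2}$ is of order $n^{-d/2}$. Dividing by it proves both claims. ∎
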